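# The Price of Feedback Delay in the Quantum Pontryagin Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much optimal performance is lost when the record of a continuous measurement reaches the controller with a small delay $\tau$. The plant is a finite-dimensional quantum system with fixed homodyne channels. The control enters the Hamiltonian and ranges over a compact set, the cost is linear in the state, and the data do not depend on time. For every initial state the loss is $\lambda\tau+o(\tau)$, where $\lambda$ is the minimum, over the optimal relaxed strategies of the undelayed problem, of an explicit functional of the two Pontryagin adjoint operators. No convexity, smoothness of the value function or uniqueness is assumed. Replaying a minimizing strategy late is optimal to first order. For affine controls in a box and almost every initial state, we express $\lambda$ through the quadratic variation of the control when its cost is quadratic, and through the local time of the switching function when it is free. Finally, a qubit illustrates the result.

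## I. INTRODUCTION

Optimal feedback for a continuously measured quantum system is a stochastic control problem for the Belavkin filter [2, 3]. It has been studied by dynamic programming [4, 5] and by the Pontryagin Maximum Principle (PMP). Mulero-Martínez and Molina-Vilaplana [1] wrote the PMP as a forward-backward system for the state and two adjoint operators. The first adjoint $p$ is the marginal cost of the state, as for a closed system. The second adjoint $q$ multiplies the noise in the equation for $p$, and in [1] it serves only to close the system.

The controller of [1] cannot anticipate the measurement, but it reacts instantly. A real controller is late. We ask what a small delay costs, and whether the answer can be read off from the adjoint operators of the problem without delay.

Delay has been analyzed in several special situations. Wiseman [6] corrected the master equation of a given feedback loop to first order in the delay. Combes and Wiseman [7] and Martin and Whaley [8] computed corrections for particular protocols. The closest work is that of Nishio, Kashima and Imura [9], who found the optimal cost as a function of the delay for linear quantum systems with quadratic cost. In classical control, small lags have been studied for portfolio selection [10], and delayed information leads in general to a master equation on a space of measures [11]. We know of no earlier formula for the first-order loss of the globally optimal controller of a general nonlinear filter.

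Here we give one for finite-dimensional systems with fixed diffusive measurements, compact control sets and linear costs, under assumptions (A1) and (A2) below. If $S_\tau$ is the optimal cost with delay $\tau$, then
$$
\lim_{\tau\downarrow0}\frac{S_\tau-S_0}{\tau}
=\min\ \mathbb E\Big[\mathcal H_0-\mathcal H_T+\sum_j\int_0^T\big\langle q_j,[\mathcal L_t,\mathcal M_j]\varrho_t\big\rangle\,dt\Big].
$$
The minimum is over the optimal relaxed strategies without delay. In the formula, $\mathcal H$ is the minimized first-order Pontryagin Hamiltonian, $\mathcal L_t$ the controlled Lindblad generator, $\mathcal M_j$ the measurement superoperator of channel $j$, and $\varrho$ the unnormalized filter.

The noise of the filter is generally degenerate, so we do not rely on a smooth value function. The upper bound comes from shifting a control in time. The difficulty is the lower bound, because a delayed controller might profit from rapid oscillations where the PMP leaves the control undetermined. We exclude this by a bracket condition for optimal strategies.

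Section II states the problem, and Section III introduces the adjoint operators and the main theorem. Section IV contains the proof. Section V evaluates the price for quadratic and bang-bang problems, Section VI treats an example, and Section VII concludes.

## II. QUANTUM OPTIMAL CONTROL PROBLEM WITH DELAY

We set $\hbar=1$ and $\langle A,B\rangle=\operatorname{tr}(AB)$ for Hermitian matrices. Square brackets denote commutators, and $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ denotes quadratic covariation. The horizon $T$ and the initial state $\rho_0$ are arbitrary. Our assumptions are the following.

**(A1)** The Hilbert space is finite-dimensional. There are $d$ homodyne channels, with fixed coupling operators $L_j$ and efficiencies $\eta_j\in[0,1]$.

**(A2)** The control set $U\subset\mathbb R^k$ is compact. The Hamiltonian $H(u)$ and the running cost $C(u)$ are Hermitian and continuous in $u$. The terminal cost $M$ is Hermitian.

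Put
$$
\mathcal L(u)\rho=-i[H(u),\rho]+\sum_j\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),\qquad
\mathcal M_j\rho=\sqrt{\eta_j}\,(L_j\rho+\rho L_j^\dagger).
$$
We use the linear form of the filter [2, 3]. Under a reference probability $\mathbb Q$, with expectation $\mathbb E$, the record $Y$ is a $d$-dimensional Wiener process and
$$
d\varrho=\mathcal L(u_t)\varrho\,dt+\sum_j\mathcal M_j\varrho\,dY_j,\qquad\varrho_0=\rho_0 .
$$
The trace of $\varrho$ is a strictly positive martingale. The physical probability is $\mathbb P=(\operatorname{tr}\varrho_T)\,\mathbb Q$, and the conditional state is $\rho=\varrho/\operatorname{tr}\varrho$. It is driven by the innovations $dW_j=dY_j-\operatorname{tr}(\mathcal M_j\rho)\,dt$, with fluctuation operators $\sigma_j(\rho)=\mathcal M_j\rho-\operatorname{tr}(\mathcal M_j\rho)\rho$. The physical expected cost equals
$$
J(u)=\mathbb E\Big[\int_0^T\langle C(u_t),\varrho_t\rangle\,dt+\langle M,\varrho_T\rangle\Big].
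$$

**Problem QOC$_\tau$:** Minimize $J(u)$ over the $U$-valued controls that are progressively measurable for $(\mathcal F^Y_{(t-\tau)^+})$, where $\mathcal F^Y$ is the filtration of the record. The infimum is denoted by $S_\tau$.

It is convenient to include the accumulated cost in the state. Let $\mathbb V$ be the Euclidean space of pairs $(\varrho,z)$, with $\varrho$ Hermitian and $z$ real. Define
$$
K(u)(\varrho,z)=(\mathcal L(u)\varrho,\langle C(u),\varrho\rangle),\qquad B_j(\varrho,z)=(\mathcal M_j\varrho,0),
$$
and set $x=(\rho_0,0)$ and $m=(M,1)$. Let $\mathcal K$ be the convex hull of $\{K(u):u\in U\}$, which is compact.

**Definition 1.** A *strategy* consists of a filtered probability space $(\Omega,(\mathcal F_t),\mathbb Q)$ satisfying the usual conditions, an $(\mathcal F_t)$-Wiener process $Y$, and a progressively measurable $\mathcal K$-valued process $K$. Its state and cost are
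$$
dX=K_tX\,dt+\sum_jB_jX\,dY_j,\qquad X_0=x,\qquad J(K)=\mathbb E\langle m,X_T\rangle. \tag{1}
$$
It has *delay* $\tau$ if $K$ is progressively measurable for $(\mathcal F_{(t-\tau)^+})$. It is *optimal* if $J(K)=S_0$.

These are the usual relaxed controls [12]. An ordinary control $u$ gives the strategy $K_t=K(u_t)$. Below, $c$ denotes constants that depend only on the data. The next lemma is proved in the Appendix.

**Lemma 2.** (i) If $K,K'$ are strategies with the same space and record, and $\sup_t|\int_0^t(K'-K)\,ds|\le\delta$, then $\mathbb E\sup_t|X'_t-X_t|^2\le c\delta^2$.

(ii) For every $\tau\ge0$, the infimum of $J$ over the strategies with delay $\tau$ is $S_\tau$.

Postponing a control by $\varepsilon$ changes $\int_0^tK\,ds$ by at most $c\varepsilon$. Hence
$$
0\le S_{\tau+\varepsilon}-S_\tau\le c\,\varepsilon. \tag{2}
$$

## III. QUANTUM PONTRYAGIN PRINCIPLE AND THE PRICE OF DELAY

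### A. The Adjoint Operators

Fix a strategy, and let $\Psi$ be the fundamental matrix of (1). Its inverse satisfies
$$
d\Psi^{-1}=\Psi^{-1}\Big(\sum_jB_j^2-K_t\Big)dt-\sum_j\Psi^{-1}B_j\,dY_j .
$$
All moments of $\sup_t(|\Psi_t|+|\Psi_t^{-1}|)$ are therefore bounded, uniformly over strategies. Put $\ell=\Psi_T^{\mathsf T}m$ and $\mu_t=\mathbb E[\ell\,|\,\mathcal F_t]$. Decompose
$$
d\mu=\sum_j\zeta_j\,dY_j+d\mu^\perp,
$$
where $\mu^\perp$ starts at zero and is orthogonal to $Y$. The adjoint operators are defined by
$$
\mathbf p=(p,1)=(\Psi^{-1})^{\mathsf T}\mu,\qquad \mathbf q_j=(q_j,0)=(\Psi^{-1})^{\mathsf T}\zeta_j-B_j^{\mathsf T}\mathbf p .
$$
Itô's formula gives the backward equation of the PMP,
$$
d\mathbf p=-\Big(K_t^{\mathsf T}\mathbf p+\sum_jB_j^{\mathsf T}\mathbf q_j\Big)dt+\sum_j\mathbf q_j\,dY_j+(\Psi^{-1})^{\mathsf T}d\mu^\perp,\qquad \mathbf p_T=m .
$$
Thus $(p,q)$ is the counterpart, for the linear filter, of the pair in [1]. Since $\mathbf p_t=\mathbb E[(\Psi_T\Psi_t^{-1})^{\mathsf T}m\,|\,\mathcal F_t]$, we have $|\mathbf p_t-m|\le c\sqrt{T-t}$.

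For a linear map $G$ of $\mathbb V$ define
$$
\xi_t(G)=\Psi_t^{-1}GX_t,\qquad \Pi_t(G)=\langle\mu_t,\xi_t(G)\rangle=\langle\mathbf p_t,GX_t\rangle .
$$
The coefficient of $dY_j$ in $d\xi_t(G)$ is $\xi_t([G,B_j])$. Another application of Itô's formula yields
$$
d\Pi_t(G)=b_t(G)\,dt+\sum_j\Gamma_{j,t}(G)\,dY_j+\langle d\mu^\perp,\xi_t(G)\rangle, \tag{3}
$$
where
$$
b_t(G)=\langle\mathbf p,[G,K_t]X\rangle+\sum_j\langle\mathbf q_j,[G,B_j]X\rangle,\qquad
\Gamma_{j,t}(G)=\langle\mathbf q_j,GX\rangle+\langle\mathbf p,GB_jX\rangle .
$$
By the Burkholder-Davis-Gundy and Hölder inequalities, $b$ and $\Gamma_j$ belong to $L^2(dt\otimes\mathbb Q)$, and the martingales in (3) are square integrable. The process $\Pi$ is continuous in $L^2(\mathbb Q)$ at $0$ and at $T$.

The minimized Hamiltonian is
$$
\mathcal H_t=\min_{G\in\mathcal K}\Pi_t(G)=\min_{u\in U}\big\{\langle C(u),\varrho_t\rangle+\langle p_t,\mathcal L(u)\varrho_t\rangle\big\}.
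$$
Let $F_t\subset\mathcal K$ be the set of minimizers. We call the elements of $V_t=\operatorname{span}(F_t-F_t)$ *singular directions*.

For a second strategy $K'$ with the same space and record, Itô's formula for $\langle\mathbf p,X'\rangle$ gives
$$
J(K')-J(K)=\mathbb E\int_0^T\langle\mathbf p_t,(K'_t-K_t)X'_t\rangle\,dt. \tag{4}
$$
Suppose that $K$ is optimal. Take $K'=K+\varepsilon(G-K)$, with $G_t$ a progressively measurable selection of $F_t$, and let $\varepsilon\downarrow0$. This proves the PMP:
$$
K_t\in F_t\quad\text{for almost every }(t,\omega). \tag{5}
$$

### B. The Price of Delay

For any strategy define
$$
\mathcal I(K)=\mathbb E\int_0^Tb_t(K_t)\,dt=\sum_j\mathbb E\int_0^T\langle q_j,[\mathcal L_t,\mathcal M_j]\varrho_t\rangle\,dt,\qquad
\Lambda(K)=\mathbb E[\mathcal H_0-\mathcal H_T]+\mathcal I(K),
$$
where $\mathcal L_t$ is the Lindblad generator contained in $K_t$. The *late replay* $K^\tau$ equals $K_{t-\tau}$ for $t\ge\tau$, and an $\mathcal F_0$-measurable element of $F_0$ for $t<\tau$. It has delay $\tau$.

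**Theorem 3.** Assume (A1) and (A2), and let $\rho_0$ be any state.

(i) Every optimal strategy satisfies $J(K^\tau)=S_0+\tau\Lambda(K)+o(\tau)$.

(ii) Optimal strategies exist, $\Lambda$ attains its minimum $\lambda\ge0$ among them, and
$$
S_\tau=S_0+\lambda\tau+o(\tau).
$$

(iii) Let $u^\tau$ be admissible for QOC$_\tau$, with $J(u^\tau)=S_\tau+o(\tau)$. Every limit in law of $(Y,\int_0^\cdot K(u^\tau_t)\,dt)$ along a sequence $\tau\downarrow0$ is the law of $(Y,\int_0^\cdot K_t\,dt)$ for an optimal strategy with $\Lambda(K)=\lambda$.

By (i) and (ii), no predictor or other compensation for the delay improves, to first order, on the late replay of a strategy that minimizes $\Lambda$.

## IV. DERIVATION OF THE PRICE FORMULA

The proof follows the pattern of Danskin's envelope theorem [13]. We differentiate the cost along time shifts, and then show that the derivative is lower semicontinuous along minimizing sequences. We repeatedly use that $\varepsilon^{-1}\int_t^{t+\varepsilon}f_s\,ds\to f_t$ in $L^2(dt\otimes\mathbb Q)$ for every $f$ in that space.

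### A. Time Shifts

**Lemma 4.** Extend a strategy $K$ to small negative times as an $\mathcal F_0$-measurable $\mathcal K$-valued process. As $\varepsilon\downarrow0$,
$$
J(K_{\cdot-\varepsilon})-J(K)=\varepsilon\,\mathcal I(K)+\mathbb E\int_{-\varepsilon}^0\Pi_0(K_t)\,dt-\mathbb E\int_{T-\varepsilon}^T\Pi_T(K_t)\,dt+o(\varepsilon).
$$

*Proof.* Take $K'=K_{\cdot-\varepsilon}$ in (4). By Lemma 2(i), $X'-X=O(\varepsilon)$ in $L^2$, and $K'-K\to0$ in $L^2$. We may therefore replace $X'$ by $X$ with an error $o(\varepsilon)$. A change of variable turns the resulting expression into
$$
\mathbb E\int_0^{T-\varepsilon}(\Pi_{t+\varepsilon}-\Pi_t)(K_t)\,dt+\mathbb E\int_{-\varepsilon}^0\Pi_{t+\varepsilon}(K_t)\,dt-\mathbb E\int_{T-\varepsilon}^T\Pi_t(K_t)\,dt .
$$
Since $K_t$ is $\mathcal F_t$-measurable, (3) shows that the first term is
$$
\mathbb E\int_0^{T-\varepsilon}\!\!\int_t^{t+\varepsilon}b_s(K_t)\,ds\,dt=\varepsilon\,\mathcal I(K)+o(\varepsilon).
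$$
For the other two terms, use the continuity of $\Pi$ at $0$ and $T$. ∎

### B. Singular Directions

We first show that the record cannot drive $\Pi$ across a corner of $\mathcal K$'s support function on a set of times of positive measure. This is essentially the fact that the martingale part of a convex function of a semimartingale does not depend on the choice of subgradient [14]. We include a direct proof.

**Lemma 5.** For every strategy and every $j$, the linear form $\Gamma_{j,s}$ vanishes on $V_s$ for almost every $(s,\omega)$.

*Proof.* Choose progressively measurable $G_s,G'_s\in F_s$ that respectively maximize and minimize $\Gamma_{j,s}$ on $F_s$. Put $D_s=G_s-G'_s$ and $\Delta_s=\Pi_{s+\varepsilon}-\Pi_s$. Then
$$
\mathcal H_{s+\varepsilon}\le\min\{\Pi_{s+\varepsilon}(G_s),\Pi_{s+\varepsilon}(G'_s)\}
=\mathcal H_s+\tfrac12\Delta_s(G_s+G'_s)-\tfrac12|\Delta_s(D_s)| .
$$
Take expectations and integrate over $[0,T-\varepsilon]$. The terms in $\mathcal H$ telescope to $O(\varepsilon)$, and the term $\Delta_s(G_s+G'_s)$ contributes $O(\varepsilon)$ by (3). Hence
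$$
\mathbb E\int_0^{T-\varepsilon}|\Delta_s(D_s)|\,ds=O(\varepsilon). \tag{6}
$$
With $y_s=Y_{j,s+\varepsilon}-Y_{j,s}$, equation (3) also gives
$$
\mathbb E\int_0^{T-\varepsilon}\Delta_s(D_s)\,y_s\,ds=\varepsilon\,\mathbb E\int_0^T\Gamma_{j,s}(D_s)\,ds+o(\varepsilon).
$$
On the left, the set $|y_s|\le\varepsilon^{1/4}$ contributes $O(\varepsilon^{5/4})$ by (6). Its complement contributes $o(\varepsilon)$, by the Cauchy-Schwarz inequality and the Gaussian tail bound. Since $\Gamma_{j,s}(D_s)\ge0$, it vanishes almost everywhere. ∎

Next we use the freedom to reweight randomness that does not come from the record.

**Lemma 6.** Let $K$ be optimal, and let $R$ be a real martingale orthogonal to $Y$, with $R_0=0$ and $|R|\le\frac12$. Then $K$ is also an optimal strategy under each of the probabilities $\mathbb Q^\pm=(1\pm R_T)\,\mathbb Q$.

*Proof.* By Girsanov's theorem, $Y$ remains a Wiener process, and $\Psi$ is unchanged. Both costs are at least $S_0$ by Lemma 2(ii), and their average is $S_0$. ∎

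The following bracket condition is the main step. It resembles Goh's condition for singular extremals [15], with the measurement taking the place of a second control field.

**Proposition 7.** Let $K$ be optimal. Let $G$ be a bounded predictable process with $G_s\in V_s$ almost everywhere. Let $N$ be a real continuous martingale, starting at zero and orthogonal to $Y$, whose quadratic variation has a bounded time derivative. Then, for every $j$,
$$
\mathbb E\Big\langle\ell,\int_0^T\xi_s([G_s,B_j])\,dN_s\Big\rangle=0 .
$$

*Proof.* Write $g_s=\xi_s([G_s,B_j])$. Fix $t<t'\le T$ and an integer $n$. Let $R$ vanish on $[0,t]$ and then follow $N-N_t$, stopped at $t'$ or when its modulus reaches $n$. Put $\nu=\mathbb E[R_T\,\ell\,|\,\mathcal F_t]$.

*Step 1.* Let $\theta$ be $\mathcal F_t$-measurable with $|\theta|\le1/(2n)$, and apply Lemma 6 to $\theta R$. For $s\le t$, the forms associated with $\mathbb Q^\pm$ are
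$$
\Pi^\pm_s=\Pi_s\pm\big\langle\mathbb E[\theta\nu\,|\,\mathcal F_s],\xi_s(\cdot)\big\rangle .
$$
By (5), $K_s$ minimizes all three forms almost everywhere. For $E\in F_s$, the numbers $\Pi_s^\pm(E-K_s)$ are nonnegative and add up to zero, so both vanish. Consequently $F_s\subset F_s^\pm$, and $\Pi_s$ and $\Pi_s^\pm$ all vanish on $V_s$. It follows that, for every interval $I\subset[0,t]$,
$$
\mathbb E\Big[\theta\int_I\langle\nu,\xi_s(G_s)\rangle\,ds\Big]=0 .
$$
The integral is $\mathcal F_t$-measurable and $\theta$ is arbitrary. Therefore
$$
\langle\nu,\xi_s(G_s)\rangle=0\quad\text{almost everywhere on }[0,t]\times\Omega. \tag{7}
$$

*Step 2.* Now take $\theta=1/(2n)$. Let $\nu_s=\mathbb E[\nu\,|\,\mathcal F_s]$, and let $\beta_s$ be the coefficient of $dY_j$ in this martingale. Apply Lemma 5 under $\mathbb Q$ and under $\mathbb Q^+$, which agree on $\mathcal F_t$. Since $V_s\subset V_s^+$, subtracting the two conclusions gives
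$$
\langle\beta_s,\xi_s(G_s)\rangle+\langle\nu_s,g_s\rangle=0\quad\text{almost everywhere on }[0,t]\times\Omega .
$$
The process $\beta_s$ is the $L^2$ limit of $\varepsilon^{-1}\mathbb E[\nu\,(Y_{j,s+\varepsilon}-Y_{j,s})\,|\,\mathcal F_s]$. By (7), these vectors are orthogonal to the $\mathcal F_s$-measurable vector $\xi_s(G_s)$. Hence the first term vanishes, and so does the second. In particular,
$$
\mathbb E\big[R_T\langle\ell,g_s\rangle\big]=\mathbb E\langle\nu_s,g_s\rangle=0\quad\text{for almost every }s\le t .
$$

*Step 3.* By the Kunita-Watanabe inequality, $d\langle\!\langle\mu,N\rangle\!\rangle=\alpha_s\,ds$ with $\alpha\in L^2(dt\otimes\mathbb Q)$. Letting $n\to\infty$ in the last display gives
$$
\mathbb E\Big\langle\int_t^{t'}\alpha_v\,dv,\ g_s\Big\rangle=0 .
$$
For almost every $s$ this holds for all rational $t'>t\ge s$, and then for all real ones by continuity. Take $t=s$ and $t'=s+\varepsilon$, divide by $\varepsilon$, integrate in $s$ and let $\varepsilon\downarrow0$. We obtain $\mathbb E\int_0^T\langle\alpha_s,g_s\rangle\,ds=0$, which is the assertion. ∎

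### C. Minimizing Sequences

**Proposition 8.** Let $K^n$ be strategies on the filtration $\mathcal F^Y$, with $J(K^n)\to S_0$. Along a subsequence, $(Y,\int_0^\cdot K^n dt)$ converges in law to $(Y,\int_0^\cdot K\,dt)$, where $K$ is an optimal strategy and
$$
\Lambda(K)\le\liminf_n\Lambda(K^n).
$$

*Proof.* Pass first to a subsequence that realizes the lower limit. Put
$$
A^n=\int_0^\cdot K^n\,dt,\qquad D^n=\int_0^\cdot K^n\otimes K^n\,dt,\qquad Z^n_j=\int_0^\cdot K^n\,dY_j .
$$
By Kolmogorov's criterion, the continuous processes $(Y,A^n,D^n,Z^n,\Psi^n,(\Psi^n)^{-1})$ are tight. Let $(Y,A,D,Z,\Psi,\Psi^{-1})$ be a limit in law, equipped with the usual augmentation of its natural filtration.

All moments are uniformly bounded, so martingale relations pass to the limit. Thus $Y$ is a Wiener process and the $Z_j$ are martingales, with
$$
\langle\!\langle Z_j,Y_i\rangle\!\rangle=\delta_{ij}A,\qquad \langle\!\langle Z_j,Z_j\rangle\!\rangle=D .
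$$
The difference quotients of $(A,D)$ lie in the compact convex hull of $\{(G,G\otimes G):G\in\mathcal K\}$, and so does a predictable version of the derivative. Hence $K_t=\dot A_t$ and $\Sigma_t=\dot D_t-K_t\otimes K_t$ are the mean and covariance of some probability measure on $\mathcal K$.

We use the following case of the Kurtz-Protter theorem [16, Theorem 2.2]. Suppose that continuous adapted integrands and continuous semimartingale integrators converge jointly in law, and that the quadratic variations and drift variations of the integrators are uniformly bounded. Then the stochastic integrals converge jointly with them.

It follows that $\Psi$ is the fundamental matrix of $K$. Hence $J(K)=S_0$ and $\mathbb E\mathcal H^n_T\to\mathbb E\mathcal H_T$. Since $\mathcal F_0^Y$ is trivial, $\Pi^n_0(G)=\langle\mathbb E\ell^n,Gx\rangle\to\mathbb E\Pi_0(G)$. Therefore
$$
\lim_n\mathcal H_0^n=\min_{G\in\mathcal K}\mathbb E\Pi_0(G)\ge\mathbb E\mathcal H_0 .
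$$

It remains to prove that $\mathcal I(K^n)\to\mathcal I(K)$. For any strategy, the definition of $\mathbf q_j$ and the Itô isometry give
$$
\mathcal I(K)=\sum_j\mathbb E\Big\langle\ell,\ \int_0^T\xi_t([K_t,B_j])\,dY_j-\int_0^T\xi_t(B_j[K_t,B_j])\,dt\Big\rangle .
$$
For $K^n$, these are integrals of continuous processes against $Z_j^n$ and $A^n$. The Kurtz-Protter theorem and the moment bounds yield
$$
\lim_n\mathcal I(K^n)=\mathcal I(K)+\sum_j\mathbb E\Big\langle\ell,\int_0^T\xi_t([dN_j,B_j])\Big\rangle,\qquad N_j=Z_j-\int_0^\cdot K\,dY_j. \tag{8}
$$
The martingales $N_j$ record the oscillations of $K^n$. They are orthogonal to $Y$, and $d\langle\!\langle N_j,N_j\rangle\!\rangle=\Sigma_t\,dt$.

By (5), $K_t$ minimizes the linear form $\Pi_t$ on $\mathcal K$. Every probability measure on $\mathcal K$ with mean $K_t$ is then supported on $F_t$. So the range of $\Sigma_t$ lies in $V_t$ almost everywhere. Let $P_t$ be the orthogonal projection onto this range, and expand $N_j=\sum_aN_j^aE_a$ in a fixed basis of linear maps. Then
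$$
dN_j=P_t\,dN_j=\sum_a(P_tE_a)\,dN_j^a .
$$
Proposition 7, applied with $G_t=P_tE_a$ and $N=N_j^a$, shows that the last term of (8) vanishes. ∎

### D. Proof of Theorem 3

For (i), apply Lemma 4 with the extension that defines the late replay. The initial term equals $\tau\,\mathbb E\mathcal H_0$. By (5) and the continuity of $\Pi$ at $T$, the final term equals $\tau\,\mathbb E\mathcal H_T+o(\tau)$. This proves (i). By Lemma 2(ii), it follows that
$$
\limsup_{\tau\downarrow0}\frac{S_\tau-S_0}{\tau}\le\Lambda(K)\quad\text{for every optimal }K. \tag{9}
$$

For the lower bound we shift in the opposite direction. Let $0<\tau<T$, let $u^\tau$ be as in (iii), and write $K_t=K(u^\tau_t)$, with state $X$. Let $G^+\in\mathcal K$ be an $\mathcal F^Y_{T-\tau}$-measurable minimizer of $\langle m,GX_{T-\tau}\rangle$, and set $K_t=G^+$ for $t>T$. For $0\le s\le\tau$, the process $K^{(s)}_t=K_{t+s}$ is a strategy on $\mathcal F^Y$.

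By Lemma 2(i), $f(s)=J(K^{(s)})$ is Lipschitz with constant $c$, and $\mathbb E|X_T^{(s)}-X_{T-\tau}|\le c\sqrt\tau$. Hence
$$
\mathbb E\,\Pi_T^{(s)}(G^+)\le\mathbb E\,\mathcal H_T^{(s)}+c\sqrt\tau .
$$
For $0<\varepsilon<s$, the strategy $K^{(s-\varepsilon)}$ is $K^{(s)}$ postponed by $\varepsilon$. Its initial segment is $\mathcal F^Y_0$-measurable, because $u^\tau$ has delay $\tau$. Lemma 4 therefore gives
$$
-f'(s)\ge\Lambda(K^{(s)})-c\sqrt\tau
$$
wherever $f$ is differentiable. Since $f(\tau)\ge S_0$, there is $s_\tau\in(0,\tau)$ such that
$$
\Lambda(K^{(s_\tau)})\le\frac{J(u^\tau)-S_0}{\tau}+c\sqrt\tau=\frac{S_\tau-S_0}{\tau}+o(1). \tag{10}
$$
Moreover, $J(K^{(s_\tau)})\to S_0$ by (2).

Apply Proposition 8 along a sequence that realizes $\liminf(S_\tau-S_0)/\tau$. It produces an optimal strategy whose $\Lambda$ is at most this lower limit. Together with (9) and (2), this proves (ii).

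Finally, the time integrals of $K^{(s_\tau)}$ and $K(u^\tau)$ differ by at most $c\tau$, so they have the same limits in law, jointly with $Y$. Part (iii) follows from (10) and Proposition 8. ∎

## V. QUADRATIC AND BANG-BANG CONTROL

We now take
$$
U=[-1,1]^k,\qquad H(u)=H_0+\sum_au_aH_a,\qquad C(u)=C_0+\tfrac r2|u|^2\,\mathbb 1,\qquad r\ge0. \tag{11}
$$
The switching functions and their noise coefficients are
$$
\phi_a=\langle p,-i[H_a,\rho]\rangle,\qquad
v_{aj}=\langle q_j,-i[H_a,\rho]\rangle+\langle p,-i[H_a,\sigma_j(\rho)]\rangle .
$$
By (5), an optimal strategy has the form $K(u_t)$, where $u_t$ minimizes $\frac r2|u|^2+u\cdot\phi_t$. Indeed, the minimizer is unique when $r>0$, and $K(\cdot)$ is affine when $r=0$.

**Theorem 9.** Assume (A1), (A2) and (11). Consider an optimal strategy with $\mu^\perp=0$. Under $\mathbb P$ the switching functions have the form $d\phi_a=w_a\,dt+\sum_jv_{aj}\,dW_j$, and the following hold.

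(i) If $r>0$, then
$$
\Lambda=\frac1{2r}\sum_{a,j}\mathbb E^{\mathbb P}\int_0^T\mathbf 1_{\{|\phi_a|<r\}}\,v_{aj}^2\,dt=\frac r2\sum_a\mathbb E^{\mathbb P}\langle\!\langle u_a,u_a\rangle\!\rangle_T .
$$

(ii) If $r=0$, and $\mathsf L^a$ is the symmetric local time of $\phi_a$ at zero, then
$$
\Lambda=\sum_a\mathbb E^{\mathbb P}\Big[\mathsf L^a_T+\int_0^T\mathbf 1_{\{\phi_a=0\}}\,u_aw_a\,dt\Big].
$$

The condition $\mu^\perp=0$ holds for every strategy on $\mathcal F^Y$. It holds for all optimal strategies if $\rho_0$ is invertible and $S_0$ is differentiable at $\rho_0$ as a function of the initial state. This is the case for Lebesgue-almost every $\rho_0$.

*Proof.* Write $K(u)=K(0)+\sum_au_aG_a+\frac r2|u|^2G_0$, where
$$
\Pi(G_0)=\operatorname{tr}\varrho,\qquad \Pi(G_a)=\phi_a\operatorname{tr}\varrho .
$$
Itô's quotient rule and (3) give the equation for $\phi_a$, with $w_a=b(G_a)/\operatorname{tr}\varrho$.

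The constant term $K(0)$ contributes nothing to $\Lambda$, by (3). Also $b(G_0)=0$, because $\operatorname{tr}\varrho$ is a martingale. With $\kappa(y)=\min_{|v|\le1}(\frac r2v^2+vy)$, we obtain
$$
\Lambda=\sum_a\mathbb E^{\mathbb P}\Big[\kappa(\phi_{a,0})-\kappa(\phi_{a,T})+\int_0^Tu_aw_a\,dt\Big]. \tag{12}
$$
The process $\phi_a$ is bounded, and $\mathbb E^{\mathbb P}\int|w_a|\,dt=\mathbb E\int|b(G_a)|\,dt<\infty$. Its martingale part thus has an integrable supremum, and integrals of bounded processes against it have mean zero.

If $r>0$, then $\kappa$ is $C^1$, $u_a=\kappa'(\phi_a)$, and $\kappa''=-r^{-1}\mathbf 1_{(-r,r)}$ almost everywhere. If $r=0$, then $\kappa(y)=-|y|$, and $u_a=-\operatorname{sgn}\phi_a$ where $\phi_a\ne0$. The Itô-Tanaka formula [17] turns (12) into (i) and (ii).

On $\mathcal F^Y$, martingale representation gives $\mu^\perp=0$. For a general optimal strategy, the affine function $\rho'\mapsto\langle\mathbb E\ell,(\rho',0)\rangle$ dominates $S_0(\rho')$ and agrees with it at $\rho_0$. If $\rho_0$ is an interior point of differentiability, $\mathbb E\ell$ is therefore the same for all optimal strategies. By Lemma 6, $\mathbb E[R_T\,\ell]=0$ for every bounded martingale $R$ that starts at zero and is orthogonal to $Y$.

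The martingale $\mu^\perp$ is locally bounded, since its jumps are at most $c|\Psi_t|$. Taking its stopped components for $R$ gives $\mu^\perp=0$. Finally, $S_0$ is an infimum of affine functions of the initial state. It is concave, and so differentiable almost everywhere. ∎

Thus, for a quadratic cost and almost every initial state, delay is free to first order exactly when some optimal control has zero quadratic variation.

## VI. EXAMPLE: A QUBIT WITH AN ANTIHERMITIAN COUPLING

We check the formula on a model in which the delayed problem can also be solved directly. Take one efficient channel and
$$
L=-\tfrac i2\sqrt\gamma\,\sigma_y,\qquad H(u)=\tfrac u2\sigma_y,\qquad|u|\le1,\qquad C=0,\qquad M=\mathbb 1-\sigma_z .
$$
Start in the state $\sigma_z=1$. Then $\mathbb P=\mathbb Q$, and the Bloch vector is $(\sin\vartheta,0,\cos\vartheta)$, with
$$
d\vartheta=u\,dt+\sqrt\gamma\,dY,\qquad\vartheta_0=0 .
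$$
Let $\Phi$ solve $\Phi_t+\frac\gamma2\Phi_{\vartheta\vartheta}-\Phi_\vartheta=0$ on $(0,\pi)$, with Neumann conditions and $\Phi(T,\vartheta)=1-\cos\vartheta$. The strong maximum principle gives $\Phi_\vartheta>0$ in the interior. The even periodic extension of $\Phi$ therefore solves the Bellman equation. By Itô's formula, a strategy is optimal exactly when $u=-\operatorname{sgn}\sin\vartheta$ almost everywhere. The resulting equation has a unique strong solution [18].

All the generators commute, so $\phi_t=\mathbb E[\sin\vartheta_T\,|\,\mathcal F_t]$ and $w=0$. By symmetry, $\phi_0=0$. Equation (12) gives
$$
\lambda=\mathbb E|\sin\vartheta_T| .
$$
The closed loop has invariant density proportional to $e^{-2|\vartheta|/\gamma}$ on $[-\pi,\pi]$. Hence
$$
\lim_{T\to\infty}\lambda=\frac{2\gamma}{\gamma^2+4}\coth\frac\pi\gamma .
$$

For the direct check, put $h(t)=\mathbb E\cos\vartheta_t$ for this closed loop. With delay $\tau$, the last increment $Y_T-Y_{T-\tau}$ cannot be corrected, and it multiplies the mean of $\cos\vartheta_T$ by $e^{-\gamma\tau/2}$. What remains is the undelayed problem with horizon $T-\tau$ and an initial angle in $[-\tau,\tau]$, whose best value is zero. Thus
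$$
S_\tau=1-e^{-\gamma\tau/2}h(T-\tau).
$$
Itô's formula gives $h'(t)=\mathbb E|\sin\vartheta_t|-\frac\gamma2h(t)$. The derivative of $S_\tau$ at zero is therefore $\mathbb E|\sin\vartheta_T|$, as predicted.

## VII. CONCLUSIONS

Under (A1) and (A2), the adjoint operators of the quantum PMP determine the first-order price of feedback delay. The price is the expected drop of the minimized Hamiltonian, plus the pairing of $q$ with the commutator of the controlled evolution and the measurement. When several strategies are optimal, a vanishing delay selects those with the least price.

We have not obtained a rate for the remainder $o(\tau)$. The proof also requires the measurement to be fixed. It would be interesting to find the corresponding law when the feedback changes the measured quadrature, and for unbounded operators outside the linear-quadratic class.

## APPENDIX: PROOF OF LEMMA 2

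(i) Put $D_t=\int_0^t(K'-K)\,ds$ and $Z=X'-X-DX'$. Then $Z_0=0$ and
$$
dZ=\big(KZ+(KD-DK')X'\big)\,dt+\sum_j\big(B_jZ+[B_j,D]X'\big)\,dY_j .
$$
The inhomogeneous terms are bounded by $c\delta|X'|$. The Burkholder-Davis-Gundy and Gronwall inequalities give $\mathbb E\sup_t|Z_t|^2\le c\delta^2$, and the claim follows.

(ii) Every admissible control is a strategy with delay $\tau$. Conversely, fix such a strategy and $\varepsilon>0$. Choose a finite set $U_\varepsilon\subset U$ such that every point of $\mathcal K$ is within $\varepsilon$ of the convex hull of $K(U_\varepsilon)$. Put $t_i=i\varepsilon$ and $s_i=(t_i-\tau)^+$.

The average of $K$ over $[t_{i-1},t_i]$ is within $2\varepsilon$ of a convex combination of $K(U_\varepsilon)$ whose weight vector $\chi_i$ is $\mathcal F_{s_i}$-measurable and takes finitely many values. On $[t_i,t_{i+1}]$, apply the elements of $U_\varepsilon$ in turn, for times proportional to $\chi_i$. On $[0,t_1]$, apply a fixed element. By (i), the cost changes by $O(\varepsilon)$.

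The increments of $Y$ after $s_i$ are independent of $\mathcal F_{s_i}$. So the conditional law of $\chi_i$ given $(Y,\chi_1,\dots,\chi_{i-1})$ depends on $Y$ only through its path up to $s_i$. We can therefore generate the $\chi_i$ successively from these paths and from uniform variables independent of $Y$, without changing the joint law or the cost. By Fubini's theorem, some fixed value of the uniform variables gives a cost that is no larger. The resulting control is admissible for QOC$_\tau$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## REFERENCES

1. J. I. Mulero-Martínez and J. Molina-Vilaplana, "Quantum Pontryagin principle under continuous measurements," arXiv:1807.05063.
2. L. Bouten, R. van Handel and M. R. James, "An introduction to quantum filtering," SIAM J. Control Optim. **46**, 2199 (2007).
3. A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time* (Springer, 2009).
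4. V. P. Belavkin, A. Negretti and K. Mølmer, "Dynamical programming of continuously observed quantum systems," arXiv:0805.4741.
5. S. Chalal, N. H. Amini, H. Amini and M. Laurière, "Dynamic programming principle and stabilization for mean-field quantum filtering systems," arXiv:2602.12472.
6. H. M. Wiseman, "Quantum theory of continuous feedback," Phys. Rev. A **49**, 2133 (1994).
7. J. Combes and H. M. Wiseman, "Quantum feedback for rapid state preparation in the presence of control imperfections," arXiv:1102.5713.
8. L. S. Martin and K. B. Whaley, "Single-shot deterministic entanglement between non-interacting systems with linear optics," arXiv:1912.00067.
9. K. Nishio, K. Kashima and J. Imura, "Effects of time delay in feedback control of linear quantum systems," arXiv:0811.4605.
10. L. C. G. Rogers and E. J. Stapleton, "Utility maximisation with a time lag in trading," in *Computational Methods in Decision-Making, Economics and Finance* (Kluwer, 2002).
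11. Y. F. Saporito and J. Zhang, "Stochastic control with delayed information and related nonlinear master equation," SIAM J. Control Optim. **57**, 693 (2019).
12. N. El Karoui, D. Huu Nguyen and M. Jeanblanc-Picqué, "Compactification methods in the control of degenerate diffusions: existence of an optimal control," Stochastics **20**, 169 (1987).
13. J. M. Danskin, "The theory of max-min, with applications," SIAM J. Appl. Math. **14**, 641 (1966).
14. N. F. Grinberg, "Semimartingale decomposition of convex functions of continuous semimartingales by Brownian perturbation," ESAIM Probab. Stat. **17**, 293 (2013).
15. B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," SIAM J. Control **4**, 716 (1966).
16. T. G. Kurtz and P. Protter, "Weak limit theorems for stochastic integrals and stochastic differential equations," Ann. Probab. **19**, 1035 (1991).
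17. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999), Chap. VI.
18. A. K. Zvonkin, "A transformation of the phase space of a diffusion process that removes the drift," Math. USSR-Sb. **22**, 129 (1974).
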